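# Integrable Gradient Normalization: Which Stateless Optimizers Keep Temporal-Difference Learning Stable

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which stateless, scale-invariant optimizers preserve the convergence of expected on-policy linear temporal-difference (TD) learning. Under mild symmetry and regularity assumptions, a descent rule converges on every such problem if and only if it is *integrable*, meaning that it points along the gradient of a homogeneous potential. Every other rule sends the iterates to infinity on some problem, whatever the momentum and the non-summable step sizes. Steepest descent in any norm is integrable, which covers normalized descent, sign descent and exact Muon. AlphaGrad, Muon with Newton–Schulz steps and SWAN are not. We further prove that AlphaGrad, with its suggested steepness $\alpha\propto\sqrt d$, can diverge at *every* discount factor $\gamma>0$ once the dimension $d$ is large. The same holds for Muon on large matrices with enough Newton–Schulz steps. These failures need no noise, off-policy data or nonlinear model. Changing AlphaGrad's normalizer removes them without adding state.

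## 1 Introduction

Stateless optimizers save memory by replacing Adam's moment estimates with a fixed nonlinear function of the current gradient. AlphaGrad [1] uses $\tanh(\alpha g/\|g\|_2)$. SWAN [2, 3] normalizes the rows of a gradient matrix and then whitens it. Muon [4] applies a map of the same kind to a momentum buffer: it divides by the Frobenius norm and passes the singular values through a polynomial. The usual convergence argument for such a rule shows that its output makes an acute angle with the gradient, so that a smooth loss decreases.

That argument does not apply to value learning, because the TD direction is generally not a gradient. Sane [1] proved a stationarity guarantee for AlphaGrad, yet observed instability in DQN that grew with $\alpha$. The suggested explanation was noise combined with off-policy bootstrapping. This leaves a more basic question. Linear TD learning converges on-policy [5]. *Which optimizers keep that guarantee?*

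One might expect AlphaGrad to keep it, since both of its limits do: normalized descent at $\alpha\to0$ and sign descent at $\alpha\to\infty$. We show that it fails at every value in between. Our contributions are the following.

1. **A classification (Theorem 1).** A scale-invariant descent rule converges on all on-policy problems exactly when it is integrable. Otherwise it has unbounded trajectories. The proof turns the Funk transform on the sphere into a source of divergent Markov chains.
2. **Divergence at every discount (Theorem 2).** For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that AlphaGrad diverges on a problem with discount $\gamma$ whenever $C_\gamma\le\alpha\le d/C_\gamma$. The construction also covers Muon.
3. **A stateless repair (Section 4.2).** Normalizing by a suitable measure of saturation makes the $\tanh$ update converge on every on-policy problem.

Section 2 sets up the model, Section 3 proves the results, and Section 4 discusses earlier work and optimizer design.

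## 2 Stateless Optimizers in TD Learning: Mathematical Formulation

Throughout, $d\ge2$ and $|\cdot|$ is the Euclidean or Frobenius norm. "Homogeneous" means positively homogeneous of degree one, and $\partial$ is the Clarke subdifferential [6].

1. **TD Direction.** An *on-policy problem* consists of a finite irreducible aperiodic Markov chain, rewards $r$, a discount $\gamma\in[0,1)$, and features $\psi(S)$ spanning $\mathbb R^d$. For a stationary transition $(S,S')$, set
$$
g(x)=Ax-b,\qquad A=\mathbb E\big[\psi(S)(\psi(S)-\gamma\psi(S'))^\top\big],\qquad b=\mathbb E[r(S)\psi(S)].
$$
The TD fixed point is $x^*=A^{-1}b$.

2. **Gradient Transformation.** A *rule* is a bounded map $\Phi:\mathbb R^d\to\mathbb R^d$ with $\Phi(cy)=\Phi(y)$ for all $c>0$. For an odd continuous scalar function $\phi$, define
$$
\Phi_\phi(y)_i=\phi(y_i/|y|),\qquad \Phi_\phi(0)=0. \tag{1}
$$
AlphaGrad has $\phi(u)=\tanh(\alpha u)$. The *spectral version* of $\Phi_\phi$ applies (1) to the singular values of a matrix. Muon with $K$ Newton–Schulz steps is the spectral version with $\phi=q^{\circ K}$, where $q(u)=3.4445u-4.775u^3+2.0315u^5$.

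3. **Parameter Update.** We allow momentum before the rule, as in Muon, and after it, as in AlphaGrad:
$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g(x_t),\qquad v_{t+1}=\beta_2v_t+\eta_t\Phi(m_t),\qquad x_{t+1}=x_t-v_{t+1}. \tag{2}
$$
Here $m_{-1}=v_0=0$, $\beta_1,\beta_2\in[0,1)$, $0<\eta_t\le\bar\eta$ and $\sum_t\eta_t=\infty$. Mini-batches are treated in Section 3.3.

We say that $\Phi$ **converges** on a problem if every run of (2) satisfies
$$
\limsup_t|x_t-x^*|\le C\limsup_t\eta_t .
$$
In particular, $x_t\to x^*$ when $\eta_t\to0$. We say that $\Phi$ **diverges** if there is a nonempty open cone $\mathcal C$ such that every run with $x_0-x^*\in\mathcal C$ and $|x_0-x^*|\ge C\bar\eta$ satisfies
$$
|x_t-x^*|\ge c\sum_{k<t}\eta_k .
$$
The constants $c,C>0$ may depend on the problem, the rule and the momenta. All our counterexamples allow arbitrary $b$, so they can be arranged to diverge from $x_0=0$.

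### 2.1 Integrable Rules

**Definition.** A rule is *integrable* if there is a Lipschitz homogeneous function $V$, positive away from the origin, such that
$$
\boxed{\ \Phi(y)=\lambda(y)\nabla V(y)\ \text{ with }\lambda(y)>0,\ \text{ for almost every }y.\ }
$$

The potential $V$ need not be convex. Euler's identity gives $\lambda(y)=\langle\Phi(y),y\rangle/V(y)$. Integrability therefore says that
$$
G(y):=\frac{\Phi(y)}{\langle\Phi(y),y\rangle}=\nabla\log V(y)\quad\text{almost everywhere.}
$$

## 3 Convergence Analysis

We first absorb the momenta into an error term. Put
$$
y_t=g\Big(x_t-\frac{\beta_2}{1-\beta_2}v_t\Big),\qquad \hat\eta_t=\frac{\eta_t}{1-\beta_2},\qquad e_t=\frac{m_t}{1-\beta_1^{t+1}}-y_t .
$$
By scale invariance, (2) gives
$$
y_{t+1}=y_t-\hat\eta_tA\,\Phi(y_t+e_t). \tag{3}
$$
We have $|v_t|\le C\sum_{k<t}\beta_2^k\eta_{t-1-k}$ and $|e_t|\le C\sum_{k\le t}\beta_1^k|v_{t-k}|$. Hence $|v_t|$ and $|e_t|$ are at most $C\bar\eta$, and their upper limits are at most $C\limsup\eta_t$.

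### 3.1 Classification over All Discount Factors

**Assumption 1 (Odd Descent Rule).** The rule is odd, and $\langle\Phi(y),y\rangle\ge c_0|y|$ for some $c_0>0$.

**Assumption 2 (Regularity).** (i) The rule is continuous away from the origin, or is definable in an o-minimal expansion of the real field. (ii) For $y\ne0$, the value $\Phi(y)$ is a convex combination of limits of $\Phi$ along continuity points tending to $y$.

Definability covers finite formulas built from arithmetic, roots, $\exp$, $\log$, comparisons and polar factors. It implies continuity almost everywhere. Condition (ii) is a tie-breaking convention such as $\operatorname{sign}(0)=0$.

For $y\ne0$, let $\mathcal K(y)$ be the convex hull of all limits of $\Phi(y_k)$ with $y_k\to y$. This set-valued map is bounded and scale invariant, has closed graph, and equals $\{\Phi(y)\}$ at continuity points. Every $w\in\mathcal K(y)$ satisfies $\langle w,y\rangle\ge c_0|y|$. Under Assumption 2(ii), limits along continuity points already generate $\mathcal K(y)$.

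#### 3.1.1 Key Lemmas for the Classification

A real matrix $A$ has *angle at most* $\vartheta\le\pi/2$ if, for every complex vector $z$, the number $z^*Az$ is zero or has argument in $[-\vartheta,\vartheta]$.

**Lemma 1 (TD Matrices).** An on-policy matrix satisfies $A+A^\top\succ0$ and has angle at most $\arcsin\gamma$. Conversely, suppose that $A+A^\top\succ0$ and that $A$ has angle at most $\vartheta<\arcsin\gamma$. Then every pair $(A,b)$ arises from an on-policy problem with discount $\gamma$.

*Proof.* For $z\ne0$, put $f=z^*\psi$. Then $z^*Az=\mathbb E|f(S)|^2-\gamma\mathbb E[f(S)\overline{f(S')}]$. By stationarity and Cauchy–Schwarz, this is a positive multiple of $1-\gamma\zeta$ with $|\zeta|\le1$. The first claim follows.

For the converse, replacing $\psi$ by $T\psi$ replaces $A$ by $TAT^\top$. We may therefore assume that $A$ is a direct sum of blocks $(1)$ and $\begin{pmatrix}1&-t\\t&1\end{pmatrix}$ with $|t|\le\tan\vartheta$. Independent uniform signs realize $(1)$.

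For a $2\times2$ block, choose $|\zeta|<1$ with $\arg(1-\gamma\zeta)=\arctan t$. For large $n$, there is a random $n$th root of unity $Z$ with full support and mean $\zeta$. Take the walk $S'=\bar ZS$ on the $n$th roots of unity, with features $\sqrt2S\in\mathbb C=\mathbb R^2$. Its TD matrix is multiplication by $1-\gamma\zeta$, which is the required block after rescaling the features.

These chains have positive transition probabilities and centered features, so their independent product realizes the direct sum. Finally, take $r=\psi^\top\mathbb E[\psi\psi^\top]^{-1}b$. ∎

**Lemma 2 (Descent Certificate).** Let $V$ be Lipschitz, homogeneous and positive away from the origin. Suppose that $\frac{d}{dt}V(y(t))\le-c_1<0$ almost everywhere along every solution of $\dot y\in-A\mathcal K(y)$ that avoids the origin. Then there are $\delta,C>0$ with the following property. If $\varepsilon>0$ and eventually $\hat\eta_t\le\varepsilon$ and $|e_t|\le\varepsilon+\delta|y_t|$ in (3), then $\limsup|y_t|\le C\varepsilon$. In particular, $\Phi$ converges.

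*Proof.* We claim that for some $\delta>0$, every sequence (3) with
$$
V(y_0)=1,\qquad \hat\eta_t\le\delta,\qquad |e_t|\le\delta(1+|y_t|)
$$
reaches $V\le1/2$ before its accumulated step size exceeds $1/c_1$.

Otherwise, take counterexamples with $\delta\to0$. Their linear interpolations on $[0,1/c_1]$ are uniformly Lipschitz, so a subsequence converges uniformly to a curve on which $V\ge1/2$. Since $\mathcal K$ has closed graph and compact convex values, the limit solves the inclusion [7, §1.4]. The hypothesis gives $V\le0$ at its endpoint, a contradiction.

Now rescale. At any sufficiently late time with $V(y_t)\ge\varepsilon/\delta$, the value of $V$ halves within accumulated step size $V(y_t)/c_1$. Meanwhile it stays below $CV(y_t)$, because $\Phi$ is bounded. Thus $V$ falls below $\varepsilon/\delta$ after finitely many halvings. Each later excursion starts below $\varepsilon/\delta+C\varepsilon$, so it stays below a constant multiple of $\varepsilon$. ∎

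For divergence we use a homogeneous form of Chetaev's instability functions. An *escape function* for $(A,\mathcal K)$ is a Lipschitz homogeneous function $h$, positive somewhere, such that
$$
\langle\xi,-Aw\rangle>0\quad\text{whenever }y\ne0,\ h(y)\ge0,\ \xi\in\partial h(y),\ w\in\mathcal K(y).
$$

**Lemma 3 (Escape Certificate).** If an on-policy problem has an escape function, then $\Phi$ diverges on it.

*Proof.* The maps $\partial h$ and $\mathcal K$ are bounded and scale invariant, with closed graphs. Compactness of $\{h\ge0,\ |y|=1\}$ gives $\delta>0$ such that
$$
\langle\xi,-Aw\rangle\ge\delta\quad\text{for }\xi\in\partial h(y'),\ \operatorname{dist}(w,\mathcal K(y''))\le\delta, \tag{4}
$$
whenever $y\neq0$, $h(y)\ge0$ and $|y'-y|,|y''-y|\le\delta|y|$.

If $h(y_t)\ge C\bar\eta$ with $C$ large, both $|e_t|$ and $|y_{t+1}-y_t|$ are at most $\delta|y_t|$. Lebourg's mean value theorem [6] and (4) then give
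$$
h(y_{t+1})\ge h(y_t)+\delta\hat\eta_t .
$$
Induction proves the claim, with $\mathcal C=\{x:h(Ax)>c|x|\}$ for small $c$. ∎

**Lemma 4 (Lifting).** Let $E:\mathbb R^k\to\mathbb R^d$ be linear and injective. Suppose that $A_0$ and the map $z\mapsto E^\top\mathcal K(Ez)$ have an escape function $h_0$. Then $A=EA_0E^\top+\varepsilon I$ and $\mathcal K$ have one for all small $\varepsilon>0$. If $A_0$ has angle at most $\vartheta$, then so does $A$, and $A+A^\top\succ0$.

*Proof.* Write $y=Ez+y_\perp$ with $E^\top y_\perp=0$, and put $h(y)=h_0(z)-M|y_\perp|$. If $y\ne0$ and $h(y)\ge0$, then $z\ne0$, $h_0(z)\ge0$ and $|y_\perp|\le C|z|/M$. Every $\xi\in\partial h(y)$ has $E^\top\xi\in\partial h_0(z)$.

For large $M$, compactness and the closed graphs therefore bound $\langle E^\top\xi,-A_0E^\top w\rangle$ below by a positive constant, for all such $y,\xi$ and all $w\in\mathcal K(y)$. With $M$ fixed, the term $\varepsilon I$ contributes $O(\varepsilon)$. The last statement follows from the definition of angle. ∎

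Both divergence proofs start in a plane. Write $u_\theta=(\cos\theta,\sin\theta)$ and $u_\theta^\perp=u_{\theta+\pi/2}$. For a continuous $2\pi$-periodic function $\kappa$ of mean zero, define
$$
h_\kappa(ru_\theta)=r\,e^{-\int_0^\theta\kappa},\qquad\text{so that}\qquad \nabla h_\kappa(ru_\theta)=e^{-\int_0^\theta\kappa}\big(u_\theta-\kappa(\theta)u_\theta^\perp\big). \tag{5}
$$
For a linear isometry $E:\mathbb R^2\to\mathbb R^d$, define the *holonomy*
$$
H(E)=\int_0^{2\pi}\langle G(Eu_\theta),Eu_\theta^\perp\rangle\,d\theta .
$$
A curve in this plane that moves orthogonally to $\Phi$ has its radius multiplied by $e^{-H(E)}$ in each counterclockwise turn.

The next lemma is a measurable version of Michel's theorem on one-forms on projective space [8], proved through Funk's hemispherical transform [9].

**Lemma 5 (Planes Detect Integrability).** If a Borel rule satisfies Assumption 1 and $H(E)=0$ for almost every $E$, then it is integrable.

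*Proof.* The field $G$ is odd and homogeneous of degree $-1$, and $\langle G(y),y\rangle=1$.

Suppose first that $G$ is smooth, so that $H$ vanishes identically. Its tangential part is a one-form $\omega$ on the unit sphere. This form is invariant under the antipodal map and has zero integral over every great circle. If $d=2$, it is exact.

If $d\ge3$, restrict $\omega$ to any great two-sphere and write $d\omega=F\,d\mathrm{area}$. The antipodal map reverses orientation there, so $F$ is odd. By Stokes' theorem, $F$ has zero integral over every hemisphere. By the Funk–Hecke formula, integration over hemispheres multiplies spherical harmonics of degree $l\ge1$ by
$$
2\pi\int_0^1P_l(t)\,dt=\frac{2\pi P_l'(0)}{l(l+1)},
$$
where $P_l$ is the Legendre polynomial. This is nonzero for odd $l$, so $F=0$. Every tangent two-plane is tangent to a great two-sphere, so $\omega$ is closed. The sphere is simply connected, so $\omega$ is exact.

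In either case, $G=\nabla\big(\log|y|+U(y/|y|)\big)$ for a function $U$ on the sphere.

For general $G$, put $G_k(y)=\int_{O(d)}\chi_k(O)\,O^\top G(Oy)\,dO$, where $\chi_k$ is a smooth approximate identity. Each $G_k$ is smooth away from the origin, retains the three properties listed at the start, and has zero holonomy on every plane. The corresponding functions $U_k$ are uniformly Lipschitz. After subtracting constants, a subsequence converges uniformly to some $U$. Since $G_k\to G$ locally in $L^1$, the function $V(y)=|y|e^{U(y/|y|)}$ is the required potential. ∎

#### 3.1.2 Classification Theorem

**Theorem 1 (Convergence Is Equivalent to Integrability).** Let $\Phi$ satisfy Assumptions 1 and 2.

- **(a)** If $\Phi$ is integrable, it converges on every on-policy problem.
- **(b)** If $\Phi$ is not integrable, then for every $\gamma$ sufficiently close to $1$ it diverges on some on-policy problem with discount $\gamma$.

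Part (b) does not require Assumption 2(ii).

*Proof of (a).* The function $\lambda(y)=\langle\Phi(y),y\rangle/V(y)$ takes values in an interval $[\lambda_0,\lambda_1]\subset(0,\infty)$. Clarke's gradient formula is insensitive to null sets, so $\partial V(y)=\{\Phi(y)/\lambda(y)\}$ at every continuity point of $\Phi$. Taking limits and convex combinations gives
$$
\mathcal K(y)\subset[\lambda_0,\lambda_1]\,\partial V(y). \tag{6}
$$

We also need a chain rule. Along every absolutely continuous curve avoiding the origin, for almost every $t$,
$$
\tfrac{d}{dt}V(y(t))=\langle\xi,\dot y(t)\rangle\quad\text{for all }\xi\in\partial V(y(t)). \tag{7}
$$
If $\Phi$ is continuous, then $V$ is $C^1$ away from the origin and (7) is immediate.

If $\Phi$ is definable, there are finitely many connected open definable cells, with dense union, on which $G$ is $C^1$. On each cell, $V$ is a $C^1$ solution of $\nabla V=VG$. By Speissegger's theorem [10], $C^1$ solutions of definable $C^1$ systems $\nabla V=F(y,V)$ on such cells are definable in a larger o-minimal structure, the Pfaffian closure. Taking the closure of the graph shows that $V$ is definable there. Locally Lipschitz definable functions satisfy (7) by [11, §5].

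Now let $\dot y=-Aw$ with $w\in\mathcal K(y)$. By (6), we may take $\xi=w/\lambda$ in (7) for some $\lambda\le\lambda_1$. Since $A+A^\top\succ0$ and $|w|\ge c_0$,
$$
\tfrac{d}{dt}V(y(t))=-\langle w,Aw\rangle/\lambda\le-c_1<0 .
$$
Lemma 2 applies.

*Proof of (b).* By Lemma 5, $H\ne0$ on a set of positive measure. By Fubini's theorem, we can choose $E$ in this set so that $\Phi$ is continuous at $Eu_\theta$ for almost every $\theta$. Reversing the orientation if necessary, assume $H(E)<0$.

Every vector in $E^\top\mathcal K(Eu_\theta)$ is a positive multiple of some $u_\theta+au_\theta^\perp$. Let $a_+(\theta)$ be the largest such $a$. This function is bounded and upper semicontinuous, and its integral is $H(E)<0$. Hence $-a_+$ has a continuous periodic minorant of positive mean. Subtracting that mean gives a continuous $\kappa<-a_+$ of mean zero.

Let $A_0$ be rotation by $-\pi/2$. Then $-A_0(u_\theta+au_\theta^\perp)=u_\theta^\perp-au_\theta$, and
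$$
\langle u_\theta-\kappa u_\theta^\perp,\ u_\theta^\perp-au_\theta\rangle=-\kappa-a>0 .
$$
By (5), $h_\kappa$ is an escape function in the plane. Lemma 4 gives one for $A=EA_0E^\top+\varepsilon I$, whose angle is at most $\arctan(1/\varepsilon)<\pi/2$. Lemma 1 realizes $A$ for all $\gamma$ close to $1$, and Lemma 3 completes the proof. ∎

*Remark on Norms:* For any norm, steepest descent chooses $\Phi(y)\in\arg\max_{\|w\|\le1}\langle w,y\rangle=\partial\|y\|_*$. Then (6) holds with $V=\|\cdot\|_*$, and (7) holds for all convex functions [11, §5]. Part (a) therefore covers every norm, with no regularity assumption.

**Corollary 1 (Practical Rules).**

1. Let $d\ge4$, and let $\phi$ be odd, real analytic on $\mathbb R$ and positive on $(0,1]$. Then $\Phi_\phi$ converges on all on-policy problems if and only if $\phi(u)=a_1u+a_2u^p$ for some odd integer $p\ge3$.
2. Each of the following diverges on some on-policy problem:
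   - AlphaGrad, for every $\alpha>0$ and $d\ge4$;
   - Muon, for every $K\ge1$, when both matrix dimensions are at least $4$;
   - SWAN with exact whitening, on $d_1\times d_2$ matrices with $2\le d_1\le d_2$.

*Proof.* Where an integrable rule is smooth, differentiating $\Phi=\lambda\nabla V$ shows that
$$
D\Phi(y)\text{ is a symmetric bilinear form on }\Phi(y)^\perp. \tag{8}
$$

At a unit vector $u$, we have $D\Phi_\phi(u)=\operatorname{diag}(\phi'(u_i))(I-uu^\top)$. Thus (8) forces the vectors $(u_i)$, $(\phi(u_i))$ and $(u_i\phi'(u_i))$ to be linearly dependent. Since $d\ge4$, the first three coordinates can be arbitrary small numbers. The functions $u$, $\phi(u)$ and $u\phi'(u)$ are therefore linearly dependent near zero. Comparing Taylor coefficients leaves at most one nonzero coefficient of degree greater than one.

Conversely, if $\phi(u)=a_1u+a_2u^p$, then a potential is
$$
V(y)=|y|\Big(a_1+a_2\sum_i(y_i/|y|)^{p+1}\Big)^{1/(p+1)} .
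$$
Theorem 1 now gives the first statement and the claim about AlphaGrad.

The polynomial $q^{\circ K}$ is positive on $(0,\infty)$, has a negative cubic coefficient, and has degree $5^K$. So the restriction of Muon to diagonal matrices is not integrable, and neither is Muon.

Up to a constant factor, SWAN is $\Phi(Y)=\operatorname{polar}(X)$, where $X=D^+Y$ and $D$ is the diagonal matrix of row norms of $Y$ [3]. It is odd and semialgebraic, and
$$
\langle\Phi(Y),Y\rangle=\operatorname{tr}\big(D(XX^\top)^{1/2}\big)\ge\operatorname{tr}D/\sqrt{d_1}\ge|Y|/\sqrt{d_1}.
$$
Take $Y$ diagonal with positive diagonal entries and $Y_{11}\ne Y_{22}$. Perturb its $(1,2)$ and $(2,1)$ entries by $s$ and $t$. These directions are orthogonal to $\Phi(Y)$, and to first order
$$
\Phi_{12}=-\Phi_{21}=\tfrac12(s/Y_{11}-t/Y_{22}).
$$
Hence $\partial_t\Phi_{12}\ne\partial_s\Phi_{21}$, which violates (8). ∎

### 3.2 Divergence at a Fixed Discount Factor

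Theorem 1 uses discounts near one. For a small discount the TD matrix is nearly symmetric, so the problem is close to least squares. We now show that saturating rules can diverge even there.

**Assumption 3 (Saturation with Gain $\alpha$).** The function $\phi$ is odd and continuous, and
$$
\min\{\alpha u/2,\ 2/3\}\le\phi(u)\le\min\{\alpha u,\ 5/4\}\qquad(0\le u\le1).
$$

**Lemma 6 (Examples).** Assumption 3 holds for $\tanh(\alpha u)$, and for $q^{\circ K}$ with $\alpha=3.4445^K$.

*Proof.* For $z\ge0$, we have $\tanh(1)\min\{z,1\}\le\tanh z\le\min\{z,1\}$, and $\tanh(1)>2/3$.

The positive critical points of $q$ are approximately $0.5545$ and $1.0501$, with values $1.2024$ and $0.6818$. Also $q(1.21)\approx0.978$. Hence $q$ preserves both $[0,1.21]$ and $[0.68,1.21]$. With $a=3.4445$,
$$
au(1-1.4u^2)\le q(u)\le au\ \text{ on }[0,1.21],\qquad q(u)\ge1.6u\ \text{ on }[0,0.68].
$$
The upper bound follows. For the lower bound, put $u_j=q^{\circ j}(u)$ and suppose $u_K<0.68$. Then $u_j\le0.68\cdot1.6^{j-K}$ for all $j\le K$, so
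$$
u_K\ge a^Ku\Big(1-1.4\sum_{j<K}u_j^2\Big)\ge a^Ku/2 .\qquad∎
$$

**Theorem 2 (Divergence at Every Discount).** For every $\gamma\in(0,1)$ there is a constant $C_\gamma$ with the following property. If Assumption 3 holds and
$$
C_\gamma\le\alpha\le d/C_\gamma,
$$
then $\Phi_\phi$ diverges on an on-policy problem with discount $\gamma$. The same holds for its spectral version, with $d$ the smaller matrix dimension.

The construction exploits the shared normalizer. A few coordinates dominate $|y|$ while having little direct effect on a two-dimensional variable $p$. Through $|y|$, they select which of the other coordinates move $p$. We make them track the direction of $p$ and select updates that drive it along an outward spiral.

*Proof.* Fix $0<\vartheta<\arcsin\gamma$, and let $R$ be planar rotation by $-\vartheta$. Assume $\alpha\ge2$ and extend $\phi$ by constants outside $[-1,1]$, so that Assumption 3 holds for all $u\ge0$. Write nonzero points of the plane as $p=|p|u_\theta$. All constants chosen in Steps 1–4 depend only on $\vartheta$.

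**Step 1: Directions that produce a spiral.** Choose $n$ with $\Delta:=\pi/(2n)\le\vartheta/4$. Define
$$
\tau_j=\begin{cases}j\Delta,&1\le j\le n,\\(3n+1-j)\Delta,&n<j\le2n,\end{cases}\qquad a_j=u_{\tau_j-\pi/2}.
$$
For $k\in\mathbb Z$, let $j(k)$ be the unique index with $\tau_{j(k)}\equiv k\Delta\pmod\pi$. The *lag* of $j$ at $\theta$ is the number $\sigma\in[0,\pi)$ with $\sigma\equiv\tau_j-\theta\pmod\pi$. If $\sigma\ne0$, then $a_j\operatorname{sign}\langle a_j,p\rangle=u_{\theta+\sigma-\pi/2}$, and so
$$
-Ra_j\operatorname{sign}\langle a_j,p\rangle=\sin(\vartheta-\sigma)\,u_\theta+\cos(\vartheta-\sigma)\,u_\theta^\perp. \tag{9}
$$

For $0<\omega<\Delta/2$, define a continuous $\pi$-periodic function $\ell$ with values in $[1,2n]$. It equals $j(k)$ on $[(k-2)\Delta+\omega,\ (k-1)\Delta-\omega]$. It is linear on the remaining intervals, which we call *windows*. Call $j$ *active* at $\theta$ if $|j-\ell(\theta)|\le3/4$.

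Outside the windows there is one active index, and its lag lies in $[\Delta,2\Delta]$.

In the window centered at $(k-1)\Delta$, every active index lies between $j(k)$ and $j(k+1)$. All such indices have $\tau_j\in[k\Delta,k\Delta+\pi/2]$ modulo $\pi$, as three cases show:

- If $n\nmid k$, the indices $j(k)$ and $j(k+1)$ are adjacent.
- If $k\equiv n\pmod{2n}$, the indices are $n,\dots,2n$.
- If $k\equiv0\pmod{2n}$, the indices are $1,\dots,n+1$.

Thus every active lag lies in $[\Delta/2,\ \pi/2+\vartheta/2]$, and $\cos(\vartheta-\sigma)$ is bounded below by a positive constant. Moreover,
$$
\tan(\vartheta-\sigma)\ge\begin{cases}\tan(\vartheta/2)&\text{outside the windows},\\-\cot(\vartheta/2)&\text{inside the windows}.\end{cases}
$$
For small $\omega$, there is a continuous periodic $\kappa$ of mean zero with $\kappa\le\frac12\tan(\vartheta/2)$ everywhere and $\kappa\le-\cot(\vartheta/2)-1$ on the windows. Put $h_0=h_\kappa$. By (5) and (9), every active $j$ satisfies
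$$
\big\langle\nabla h_0(p),-Ra_j\operatorname{sign}\langle a_j,p\rangle\big\rangle\ge c,\qquad|\langle a_j,p\rangle|\ge c|p|. \tag{10}
$$

**Step 2: The normalizer selects the direction.** For $Q>1$, put $\nu(p)=|p|Q^{-2\ell(\theta)}$. Given $N\in[\nu(p)/4,\,4\nu(p)]$ and weights $c_j\in[1,2]$, consider
$$
F=\sum_{j=1}^{2n}c_jQ^j\,\phi\!\left(\frac{Q^{-2j}\langle a_j,p\rangle}{\alpha N}\right)a_j .
$$
Note that $Q^j\min\{Q^{2(\ell-j)},1\}=Q^{\ell-|j-\ell|}$. By Assumption 3, the $j$th term has norm at most $8Q^{\ell-|j-\ell|}$. If $j$ is active, it has norm at least $c'Q^{\ell-|j-\ell|}$, with $c'$ independent of $Q$.

By (10), all active terms contribute positively to $\langle\nabla h_0,-RF\rangle$, and one of them has $|j-\ell|\le1/2$. Since $\ell\ge1$, we can fix $Q$ so large that
$$
\langle\nabla h_0(p),-RF\rangle\ge c''Q^{\ell-1/2}-CQ^{\ell-3/4}\ge1. \tag{11}
$$

**Step 3: Medians approximate the required normalizer.** For an integer $J\ge4$ and $1\le i\le J$, put $\theta_i=i\pi/J$. Define linear forms and their medians by
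$$
f_i^\pm(p)=\nu(u_{\theta_i})\,|p|\,\frac{\sin(\pi/J\pm(\theta-\theta_i))}{\sin(\pi/J)},\qquad\mu_i(p)=\operatorname{median}\{0,f_i^+(p),f_i^-(p)\}.
$$
The median is nonzero only when $\theta$ is within $\pi/J$ of $\theta_i$ modulo $\pi$.

Suppose $\theta\equiv\theta_i+t\pi/J\pmod\pi$ with $t\in[0,1]$. Only $\mu_i$ and $\mu_{i+1}$ can be nonzero, with indices taken modulo $J$. By uniform continuity, their absolute values divided by $\nu(p)$ are $1-t+o(1)$ and $t+o(1)$, uniformly as $J\to\infty$. Fix $J$ so that the vector $\mu=(\mu_i)$ satisfies $\nu/2\le|\mu|\le2\nu$.

Next fix $\zeta>0$ with $\sqrt J\,\zeta h_0\le\nu/4$, and let
$$
\mathcal T=\{(p,s)\in\mathbb R^2\times\mathbb R^J:\ p\ne0,\ \|s-\mu(p)\|_\infty\le\zeta h_0(p)\}.
$$
On $\mathcal T$ we have $\nu(p)/4\le|s|\le9\nu(p)/4$.

**Step 4: Embedding in $\mathbb R^d$.** For $B\ge1$ and a positive integer $L$, let $E(p,s)$ have the following coordinates:

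- one copy of each $s_i$;
- for each $i$, $L$ copies of each of $\frac{24}Ls_i$, $\frac{24}L(s_i-f_i^+(p))$ and $\frac{24}L(s_i-f_i^-(p))$;
- for each $j$, $\lceil B\alpha Q^{3j}\rceil$ copies of $Q^{-2j}\langle a_j,p\rangle/\alpha$;
- zeros in all remaining positions.

The map $E$ is linear and injective. Put $N=|E(p,s)|$, and write $E^\top\Phi_\phi(E(p,s))=(P,W)$. Then
$$
P=BF+P_0,\qquad W_i=\phi\Big(\frac{s_i}N\Big)+24\sum_{f\in(0,\,f_i^+,\,f_i^-)}\phi\Big(\frac{24(s_i-f(p))}{LN}\Big).
$$
Here $F$ has the form in Step 2, with the $c_j$ accounting for rounding. The term $P_0$ comes from the second group of coordinates, and $|P_0|\le C_1$ independently of $B$, $L$ and $\alpha$.

Fix $B\ge1+C_1\sup|\nabla h_0|$. On $\mathcal T$,
$$
|s|^2\le N^2\le|s|^2+C(1/L+B/\alpha)|p|^2 .
$$
Fix $L$ large. For all large $\alpha$ we then have $N\in[\nu(p)/4,4\nu(p)]$, so (11) gives
$$
\langle\nabla h_0(p),-RP\rangle\ge1\quad\text{on }\mathcal T. \tag{12}
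$$

Suppose also that $s_i-\mu_i(p)\ge\zeta h_0(p)/2$. By the definition of the median, two of the three arguments in the sum for $W_i$ are at least $3\zeta h_0(p)/(L\nu(p))$. This is bounded below independently of $\alpha$. For large $\alpha$, both values of $\phi$ are therefore at least $2/3$, and
$$
W_i\ge24\big(\tfrac43-\tfrac54\big)-\tfrac54=\tfrac34 .
$$
The opposite sign is symmetric. Hence, on $\mathcal T$,
$$
\pm(s_i-\mu_i(p))\ge\zeta h_0(p)/2\quad\Longrightarrow\quad\pm W_i\ge3/4. \tag{13}
$$
The embedding uses $O(\alpha)$ coordinates. All requirements are therefore met when $C_\gamma\le\alpha\le d/C_\gamma$ for a suitable $C_\gamma$.

**Step 5: The escape function.** Let $A_0=\operatorname{diag}(R,MI_J)$. It has angle at most $\vartheta$ for every $M>0$. Define
$$
h(p,s)=\min\big\{\zeta h_0(p)/2,\ \ \zeta h_0(p)-\|s-\mu(p)\|_\infty\big\}.
$$
This function is Lipschitz, homogeneous and positive at $(p,\mu(p))$. Its nonzero points with $h\ge0$ form exactly $\mathcal T$.

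It is the minimum of the pieces $\zeta h_0/2$ and $\zeta h_0\mp(s_i-\mu_i)$. Every element of $\partial h$ is a convex combination of subgradients of pieces attaining the minimum. We pair these with the velocity $(-RP,-MW)$:

- The first piece gives at least $\zeta/2$, by (12).
- Any other piece attains the minimum only under the hypothesis of (13). It then gives at least $3M/4-C$, since $P$ is bounded and $h_0,\mu_i$ are Lipschitz.

For large $M$, $h$ is therefore an escape function. Lemmas 4, 1 and 3 give divergence at discount $\gamma$. For the spectral version, compose $E$ with the embedding of $\mathbb R^d$ as diagonal matrices. ∎

*Remark on the Steepness Guideline:* For fixed $k>0$, the choice $\alpha=k\sqrt d$ of [1] satisfies the hypothesis for all large $d$. No positive discount is safe for this choice in all dimensions.

For small discounts, a lower bound on $\alpha$ is necessary.

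**Proposition 1 (A Safe Range).** Suppose that Assumption 1 holds and $\langle\Phi(y),y\rangle\ge\rho|\Phi(y)||y|$ for all $y$. Then $\Phi$ converges on every on-policy problem with $\gamma<\rho$. In particular, AlphaGrad converges in every dimension when
$$
\gamma<\frac{2\sqrt{\alpha\tanh\alpha}}{\alpha+\tanh\alpha}.
$$

*Proof.* Write the polar decomposition $A=OP$. We use an observation of Horn and Steinberg [12]. If $Oz=e^{i\theta}z$, then $z^*Az=e^{i\theta}z^*Pz$, so $|\theta|\le\arcsin\gamma$ by Lemma 1. Thus $O$ turns every vector by at most $\arcsin\gamma$.

Put $V(y)=\langle A^{-1}y,PA^{-1}y\rangle^{1/2}$. Along $\dot y=-Aw$ with $w\in\mathcal K(y)$, we have $\dot V=-\langle O^\top y,w\rangle/V$. The angle between $O^\top y$ and $w$ is at most $\arcsin\gamma+\arccos\rho<\pi/2$. Since $|w|\ge c_0$, Lemma 2 applies.

For AlphaGrad, $\tanh(\alpha u)/u\in[\tanh\alpha,\alpha]$ when $0<|u|\le1$. Kantorovich's inequality gives the stated value of $\rho$. ∎

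### 3.3 Mini-Batches and the Stabilizing Constant

**Proposition 2 (Robustness).** Replace $g(x_t)$ in (2) by its average over $n_t$ fresh independent stationary transitions.

- **(a)** If $n_t/\log t\to\infty$, the convergence statements above hold almost surely.
- **(b)** In each divergent example, there is $n_0$, depending also on the momenta, with the following property. For a fixed batch size $n\ge n_0$ and all sufficiently large $x_0-x^*\in\mathcal C$, the iterates tend to infinity with probability at least $1-\exp(-c|x_0-x^*|/\bar\eta)$.

Divergence from sufficiently distant points, with or without sampling, also persists if $\Phi$ is changed by a bounded term that vanishes at infinity. This covers replacing $|y|$ by $|y|+\epsilon$ in (1).

*Proof.* Let $\hat A_t,\hat b_t$ be the batch averages, and put
$$
Z_t=\|\hat A_t-A\|+|\hat b_t-b|,\qquad\bar Z_t=\sum_{k\le t}(k+1)\beta_1^kZ_{t-k}.
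$$
The $Z_t$ are independent and uniformly bounded, with $\mathbb EZ_t\le C/\sqrt{n_t}$. Since $|x_{t-k}-x_t|\le Ck\bar\eta$, sampling adds at most $C(1+\bar\eta+|y_t|)\bar Z_t$ to $|e_t|$.

In (a), Hoeffding's inequality and the Borel–Cantelli lemma give $\bar Z_t\to0$ almost surely. Lemma 2 applies.

In (b), whenever $h(y_t)$ exceeds a sufficiently large threshold,
$$
h(y_{t+1})-h(y_t)\ge\hat\eta_t(\delta-C_2\bar Z_t). \tag{14}
$$
For small $\bar Z_t$ this follows from (4), which also absorbs a perturbation of $\Phi$ that vanishes at infinity. Otherwise it follows from boundedness of the update. The noiseless case is $\bar Z_t=0$.

Put $w_t=\sum_{k\ge0}(k+1)\beta_1^k\hat\eta_{t+k}\le C\bar\eta$. Then
$$
\sum_{t<T}\hat\eta_t\bar Z_t\le\sum_{t<T}w_tZ_t,\qquad\sum_{t<T}w_t\le C\sum_{t<T}\hat\eta_t+C\bar\eta .
$$
Since $e^z\le1+2z$ on $[0,1]$, the process $\exp\big(\frac c{\bar\eta}\sum_{t<T}w_t(Z_t-2\mathbb EZ_t)\big)$ is a supermartingale for small $c$. By Ville's inequality, with the stated probability the sum in the exponent never exceeds $h(y_0)/(4C_2)$. On this event, for large $n$ and large $h(y_0)$, induction with (14) gives
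$$
h(y_T)\ge\tfrac12h(y_0)+\tfrac\delta2\sum_{t<T}\hat\eta_t .\qquad∎
$$

## 4 Related Work and Consequences for Optimizer Design

### 4.1 Comparison with Existing Results

**On-policy and compressed TD [5, 13]:** Tsitsiklis and Van Roy proved convergence for the untransformed update. Mitra, Pappas and Hassani treat sign and other compression operators using error feedback, which stores an extra vector. Without error feedback, their guarantee restricts the amount of compression.
*Difference:* Theorem 1 gives an exact criterion with no auxiliary memory. An integrable rule may distort the direction heavily and still converge. AlphaGrad with arbitrarily small $\alpha$ barely distorts it and can still diverge.

**Integrability in games [14, 15]:** This is the closest earlier work. Hart and Mas-Colell use integrability as a sufficient condition for approachability. Hofbauer and Sandholm use it for convergence in stable, that is monotone, games, and give an example where convergence fails without it. The idea in Theorem 1(a), evaluating a potential at the operator's value, is theirs.
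*Difference:* We prove that *every* non-integrable rule in our class fails, already on a linear on-policy problem. We know of no earlier converse of this kind, or of a result like Theorem 2.

**Optimizers as steepest descent [16]:** Bernstein and Newhouse interpret several optimizers as steepest descent in a norm.
*Difference:* We derive a structure of this kind from a stability requirement. The level sets of the potential need only be star-shaped.

**Non-convergence of sign and spectral methods [17–21]:** Known examples use sampling bias [17, 18], nonsmooth objectives [17, 19], non-vanishing steps [20], or a transformation that is not a descent direction [21].
*Difference:* Our examples use exact, affine, strongly monotone update fields and allow vanishing steps. By Proposition 1 with $\gamma=0$, the same rules converge on every strongly convex quadratic.

### 4.2 An Integrable Version of AlphaGrad

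Sane [1] suggests adjusting the steepness to control saturation. One particular measure of saturation yields a guarantee. Let $I(w)=\int_0^w\operatorname{artanh}$ on $[-1,1]$, so that $I(\pm1)=\log2$. Fix a budget $0<B<d\log2$ and define
$$
\Phi(y)=\tanh(y/\varrho),\qquad\text{where }\varrho>0\text{ solves }\sum_iI\big(\tanh(y_i/\varrho)\big)=B. \tag{15}
$$
The solution exists and is unique when $y$ has more than $B/\log2$ nonzero entries. Otherwise, set $\Phi(y)=\operatorname{sign}(y)$.

By the Lagrange conditions, $\Phi(y)$ maximizes $\langle w,y\rangle$ over the symmetric convex body
$$
\Big\{w\in[-1,1]^d:\ \sum_iI(w_i)\le B\Big\}.
$$
So (15) is steepest descent in an Orlicz norm, and it converges on every on-policy problem. It is stateless and scale invariant, and requires one monotone scalar equation per tensor. As $B$ varies, its direction interpolates between normalized and sign descent.

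Applying (15) separately to several tensors is steepest descent in the maximum of their norms, so the guarantee persists. In the other direction, a tensor-wise rule diverges as soon as one of its blocks does, by taking $A$ block diagonal.

### 4.3 Summary by Optimizer

The table assumes the dimensions stated in Corollary 1.

| Rule | Integrable | Expected on-policy linear TD |
|---|---|---|
| Normalized descent, sign descent, exact Muon | Yes | Always converges |
| Modified AlphaGrad (15) | Yes | Always converges |
| AlphaGrad, any $\alpha>0$ | No | Can diverge, at any given $\gamma$ if $C_\gamma\le\alpha\le d/C_\gamma$ |
| Muon, any $K\ge1$ | No | Can diverge, at any given $\gamma$ if $C_\gamma\le3.4445^K\le d/C_\gamma$ |
| SWAN | No | Can diverge |

## 5 Final Remarks

An acute angle with the gradient is enough for a stateless rule to minimize a quadratic. With bootstrapping, the exact requirement becomes integrability. Interpolating between stable rules, approximating one, or composing two can each destroy this property, as AlphaGrad, Muon and SWAN show.

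These are worst-case results. The constant $C_\gamma$ is large, and we do not claim that this mechanism caused the DQN oscillations reported in [1]. We also do not claim exact convergence at a fixed batch size, where sampling bias is a separate obstacle. Two questions remain open: the classification without oddness or scale invariance, and AlphaGrad's exact critical discount between the bounds of Proposition 1 and Theorem 2.
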